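# The Best Network-Independent Guarantee for Dynamic Resource Allocation

Claude

*Autonomous unpublished manuscript*

This paper considers fluid allocation problems with $N$ periods in which each source of demand belongs to a given family of processes, while different sources may depend on one another arbitrarily. We ask what fraction of clairvoyant revenue a policy that knows the joint law of demand can guarantee on every network. We show that the answer is exactly the value of a max–min problem with a single source and no network, and we evaluate it in two cases. For rectified Gaussian sources with nonnegative drift and concave nondecreasing variance, the value is at least $0.46359\ldots$ and converges to this constant as $N$ grows. For martingale sources it is an explicit number $c_N\sim\ln\ln N/\ln N$, attained by a reoptimization scheme that needs no distributional information. The main device is a symmetric network on which no policy can do appreciably better than reserving inventory on a fixed schedule.

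*Key words:* model predictive control; network revenue management; prophet inequalities; martingale demand

## 1. Introduction

Consider a seller who routes demand from several sources along the edges of a bipartite graph. Each unit routed earns a price and consumes a bundle of scarce resources, and demand rates fluctuate at random. Ciocan and Farias [8] proposed this model for network revenue management and online advertising. They analyzed a scheme that repeatedly solves a linear program as though current rates would persist.

Their guarantees do not depend on the network. Suppose rates are rectified Gaussian processes with concave nondecreasing variance and constant drift. With frequent reoptimization, the scheme then earns $0.342$ of the revenue of a clairvoyant, whatever the graph, the prices and the volatility. A variant earns $0.2$ when the drift varies over time and is known. The analysis first shows that inventory is consumed in a balanced way, and then reduces the network to an inequality about one source.

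This reduction gives a sufficient condition for one scheme to perform well. It is natural to ask whether it has an exact form:

*Given a family of demand processes, what is the best guarantee that any policy can offer on all networks, and can it be read off from a single source?*

It is not clear in advance that one source should suffice. A policy can learn about one source from the others, keep several allocation plans open at once, and adapt its pace to what it observes. We show that on the worst network these abilities yield no more than a simple reservation rule does.

### 1.1. Contributions

We work with rates that are constant within each of $N$ periods. Our assumptions concern each source separately, and the dependence among sources is unrestricted.

(i) *An exact single-source formula.* For every demand family, the best network-independent guarantee of policies that know the joint law equals the value of a single-source problem (Theorem 3.1). It is attained by reserving, in each period, a predetermined fraction of the conditional expectation of the clairvoyant's allocation.

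(ii) *The optimal constant for Gaussian sources.* Consider rectified Gaussian sources with arbitrary nonnegative drift and concave nondecreasing variance. The best guarantee lies between $\gamma^*$ and $\gamma^*+1/(N-1)$ (Theorem 4.1), where
$$\gamma^*=\frac1{3-2\rho}=0.46359\ldots,\qquad \rho=1-e^{-1/(4\pi)}+\Phi\big(-1/\sqrt{2\pi}\big)=0.42146\ldots. \tag{1}$$
Here $\Phi$ is the standard normal distribution function. Two qualifications apply when comparing this with the constants in [8]. Our policy uses the joint law of demand, and theirs do not. Also, our guarantee covers jointly Gaussian sources, but the matching upper bound uses sources that are only individually Gaussian.

(iii) *Optimality of reoptimization for martingale sources.* The forecast used in [8] is conditionally unbiased precisely when rates are martingales. Even so, the worst-case ratio of their scheme on martingales is $1/N$. We show that changing only its pace of consumption makes it exactly minimax optimal for every $N$, even among policies that know the law (Theorem 5.1). The optimal ratio is asymptotic to $\ln\ln N/\ln N$.

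(iv) *The price of volatility.* For lognormal martingales with total log-variance $\tau\le N$, the optimal ratio is asymptotic to $\ln\ln\tau/\ln\tau$ as $\tau\to\infty$. The unmodified scheme has worst-case ratio $O(\ln\tau/\tau)$ (Theorem 5.2).

### 1.2. Literature review

*Reoptimization.* The closest work is [8], which builds on the one-dimensional analysis of Chen and Farias [7]. We take from [8] the model, the benchmark, the balancing argument and the idea of splitting demand into streams. When arrival rates are known, re-solving can achieve bounded loss; see Jasin and Kumar [10] and Bumpensanti and Wang [6]. Bai et al. [3] develop fluid approximations for high-variance demand. Jiang [11] treats Markov-correlated arrivals, with a ratio that depends on the number of resources a product uses.

*Prophet inequalities.* Under unrestricted dependence, the tight ratio over $N$ periods is $1/N$; see Hill and Kertz [9], and Bayrak et al. [5] for packing constraints. Hard instances built from many mutually incompatible plans appear in Babaioff et al. [2] and Rubinstein [15]. Jiang et al. [12] characterize tight multi-unit prophet inequalities for independent arrivals by an optimization problem. Theorem 3.1 has a similar aim, but it ranges over all networks and all dependence structures.

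*Posterior means.* Kesselheim et al. [13] show that tracking the conditional expectation of the offline optimum gives optimal or near-optimal ratios for many fractional online problems. Our reservation rule uses the same martingale. What we add is the converse: with a suitable fixed schedule, the rule is minimax optimal for every demand family.

*Uncertain horizons.* Balseiro et al. [4] use nonuniform consumption targets for i.i.d. requests with an unknown horizon. They obtain a ratio inversely logarithmic in the horizon uncertainty. They and Alijani et al. [1] also give nearly matching impossibility results. A constant rate that stops at a random time is a supermartingale, so both nonuniform pacing and a roughly logarithmic loss are anticipated by their work. The new points in §5 are the guarantee for all supermartingales, the exact value, and the dependence on volatility.

## 2. Model

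**System.** Let $\omega=(\omega_1,\dots,\omega_N)$ have independent uniform coordinates in $[0,1)$. Let $\mathcal F_t=\sigma(\omega_1,\dots,\omega_t)$, with $\mathcal F_0$ trivial. A *demand process* is an adapted sequence $\Lambda=(\Lambda_1,\dots,\Lambda_N)$ of nonnegative integrable random variables. Its total is $D=\sum_t\Lambda_t$.

An *instance* has finitely many sources, edges and resources. Source $i$ has a demand process $\Lambda_i$ with total $D_i$. Edge $e$ leaves source $i(e)$, pays $p_e\ge0$ per unit, and consumes the $e$th column of a nonnegative matrix $A$. Initial inventory is $x_0\ge0$.

**Control.** A policy is an adapted sequence of nonnegative edge flows $u_t$ satisfying
$$\sum_{e:i(e)=i}u_{e,t}\le\Lambda_{i,t}\quad\forall i,t,\qquad A\sum_tu_t\le x_0.$$
Let $J^*$ be the supremum of $\mathbb E\sum_tp^\top u_t$ over policies. Randomization does not help, because a randomized policy can be replaced by its average. This is the model of [8] with rates held constant between reoptimizations.

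Any joint law of demand can be realized by using $\omega_t$ to draw period-$t$ demand from its conditional law. In that realization, our policies depend on $\omega$ only through observed demand. Our upper bounds hold even for policies that observe $\omega_t$ itself.

**Benchmark.** Define
$$\mathrm{LP}(d,x)=\max\Big\{p^\top y:\ y\ge0,\ \ Ay\le x,\ \sum_{e:i(e)=i}y_e\le d_i\ \ \forall i\Big\}.$$
Let $y^*$ solve $\mathrm{LP}((D_i)_i,x_0)$, chosen as a measurable function of the totals. The clairvoyant earns $J^{\rm UB}=\mathbb E\,p^\top y^*$.

### 2.1. Demand families

We require only that a family be indifferent to how scenarios are labeled. For an integer $B\ge2$, write $\omega_t=(a_t+\xi_t)/B$ with $a_t\in\{0,\dots,B-1\}$ and $\xi_t\in[0,1)$. View $a=(a_1,\dots,a_N)$ as a leaf of the $B$-ary tree of depth $N$. Let $|a\wedge b|$ be the length of the longest common prefix of two leaves.

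Let $G_B$ be the automorphism group of this rooted tree, that is, the bijections of the leaves that preserve $|a\wedge b|$. Each $g\in G_B$ acts on scenarios by $g(a,\xi)=(ga,\xi)$. This action preserves the probability measure and every $\mathcal F_t$.

A *demand family* is a set $\mathcal C$ of demand processes, not all zero, such that $\Lambda\circ g\in\mathcal C$ whenever $\Lambda\in\mathcal C$, $B\ge2$ and $g\in G_B$. Any condition on the law of $\Lambda$ has this invariance, as do the martingale and supermartingale properties.

**The problem.** We wish to determine
$$\Gamma(\mathcal C)=\inf J^*/J^{\rm UB},$$
where the infimum is over all instances with $J^{\rm UB}>0$ and $\Lambda_i\in\mathcal C$ for every $i$.

## 3. A reservation-based scheme

### 3.1. The scheme and the single-source problem

A *schedule* is a probability vector $w=(w_0,\dots,w_N)$.

> **Reservation Scheme**
>
> 1. Before period 1, reserve $w_0\,\mathbb E y_e^*$ units of flow on each edge $e$.
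> 2. In each period $t=1,\dots,N$:
>
>    a. reserve a further $w_t\,\mathbb E[y_e^*\mid\mathcal F_t]$ units on each edge $e$;
>
>    b. at each source, use current demand to fill unused reservations, in decreasing order of price.

Since $A\,\mathbb E[y^*\mid\mathcal F_t]\le x_0$, the scheme consumes at most $(w_0+\dots+w_t)x_0$ by the end of period $t$. It is therefore feasible. This inequality is the analogue of the balancing property in [8].

Now consider one source in isolation. For a nonnegative sequence $\Lambda$ and a nonnegative nondecreasing sequence $R$, let
$$S(\Lambda,R)=\max\Big\{\sum_tu_t:\ 0\le u_t\le\Lambda_t,\ \ \sum_{s\le t}u_s\le R_t\ \ \forall t\Big\}. \tag{2}$$
A *target* for a demand process $\Lambda$ is a random variable $Y$ with $0\le Y\le D$. It represents the amount a clairvoyant accepts. Set
$$M_t=\mathbb E[Y\mid\mathcal F_t],\qquad R_t=\sum_{s=0}^tw_sM_s,\qquad V(w;\Lambda,Y)=\mathbb E\,S(\Lambda,R).$$
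Finally, let
$$\gamma(w,\mathcal C)=\inf\Big\{\frac{V(w;\Lambda,Y)}{\mathbb EY}:\ \Lambda\in\mathcal C,\ \ Y\text{ a target for }\Lambda,\ \ \mathbb EY>0\Big\}.$$

**Lemma 3.1.** *The single-source problem has the following properties.*

(i) *$S(\Lambda,R)=S_N$, where $S_0=0$ and $S_t=\min\{S_{t-1}+\Lambda_t,R_t\}$.*

(ii) *$S$ is superadditive and positively homogeneous in $(\Lambda,R)$.*

(iii) *$V$ is concave and continuous in $w$, and*
$$|V(w;\Lambda,Y)-V(w;\Lambda',Y')|\le\mathbb E|Y-Y'|+\sum_t\mathbb E|\Lambda_t-\Lambda_t'|.$$

*Proof.* The increments of $S_t$ are feasible in (2). By induction, every feasible $u$ has $\sum_{s\le t}u_s\le S_t$. This gives (i). Feasible solutions can be added and scaled, which gives (ii) and concavity. The recursion yields
$$|S_N-S_N'|\le\sum_t|\Lambda_t-\Lambda'_t|+\max_t|R_t-R'_t|.$$
This implies continuity in $w$. For fixed $w$, the last term is at most $\sum_sw_s|M_s-M'_s|$, whose mean is at most $\mathbb E|Y-Y'|$. ∎

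### 3.2. A lower bound

**Proposition 3.1.** *If every source belongs to $\mathcal C$, the reservation scheme earns at least $\gamma(w,\mathcal C)J^{\rm UB}$ in expectation.*

*Proof.* Fix a source $i$. Number its edges so that $p_1\ge\dots\ge p_n$, and put $p_{n+1}=0$. The variable $Y^j=\sum_{e\le j}y_e^*$ is a target for $\Lambda_i$.

In period $t$, the first $j$ edges together receive the smaller of $\Lambda_{i,t}$ and their total unused reservation. Their cumulative flow therefore obeys the recursion of Lemma 3.1(i) with target $Y^j$. The expected revenue from source $i$ is thus
$$\sum_j(p_j-p_{j+1})V(w;\Lambda_i,Y^j)\ \ge\ \gamma(w,\mathcal C)\sum_j(p_j-p_{j+1})\,\mathbb EY^j=\gamma(w,\mathcal C)\sum_{e=1}^np_e\,\mathbb Ey_e^*.$$
Summing over sources completes the proof. ∎

### 3.3. A matching upper bound

The hard network contains a relabeled copy of a given source for every automorphism of the scenario tree. Its resources permit mixtures of one plan per leaf. A policy might hope to follow the plan of the true leaf as that leaf is gradually revealed. To prevent this, each step of the tree deletes a small fraction of the sources from the plan. Earlier sales to those sources must then be charged to plans that have already been ruled out.

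**Proposition 3.2.** $\Gamma(\mathcal C)\le\sup_w\gamma(w,\mathcal C)$.

*Proof.* Denote the right-hand side by $\gamma$ and fix $\varepsilon>0$.

*Step 1: Finitely many source types.* Every schedule $w$ admits a pair $(\Lambda,Y)$ with $V(w;\Lambda,Y)<(\gamma+\varepsilon)\mathbb EY$. By continuity in $w$ and compactness, finitely many pairs $(\Lambda^j,Y^j)$ suffice for all schedules. Apply the minimax theorem to $\sum_j\pi_jV(w;\Lambda^j,Y^j)/\mathbb EY^j$, which is concave in $w$ and linear in the probability vector $\pi$. Writing $p_j=\pi_j/\mathbb EY^j$ for an optimal $\pi$, we obtain
$$\sum_jp_j\,\mathbb EY^j=1,\qquad \sum_jp_jV(w;\Lambda^j,Y^j)\le\gamma+\varepsilon\quad\text{for every }w. \tag{3}$$

*Step 2: The network.* Let $B$ be a large power of two, and let $G=G_B$. Let $\lambda_t^j(a)$ and $y^j(a)$ be the averages of $\Lambda^j_t(a,\xi)$ and $Y^j(a,\xi)$ over $\xi$. Put
$$\hat y^j(a)=y^j(a)\,\mathbf 1\{a_t\ne0\text{ for all }t\}.$$
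As $B\to\infty$, martingale convergence gives $\lambda^j_t\to\Lambda^j_t$ and $y^j\to Y^j$ in $L^1$. The indicator vanishes with probability at most $N/B$, so $\hat y^j\to Y^j$ in $L^1$ as well.

For each $j$ and each $g\in G$, create a source $(j,g)$. It has demand $\Lambda^j\circ g\in\mathcal C$ and a single edge of price $p_j/|G|$. For each leaf $b$, define a *plan* $v^b$ by $v^b_{j,g}=\hat y^j(gb)$.

The vectors dominated by some convex combination of plans form a polyhedron. It contains $0$ and is closed under decreasing any coordinate. It can therefore be written as $\{u:Au\le x_0\}$ with $A\ge0$ and $x_0\ge0$. We take these as the resource constraints.

In scenario $(a,\xi)$, the clairvoyant can sell the coordinatewise minimum of $v^a$ and total demand. Writing $D^j$ for the total of $\Lambda^j$, we get
$$J^{\rm UB}\ge\sum_jp_j\,\mathbb E\min\{\hat y^j,D^j\}=1-o(1). \tag{4}$$

*Step 3: Averaging a policy.* Fix any policy $u$. For each scenario choose, measurably, a probability vector $\nu_\omega$ on leaves such that $\sum_tu_t(\omega)\le\sum_b\nu_\omega(b)v^b$. Define
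$$\bar u_t^j(a)=\frac1{|G|}\sum_{g\in G}\int u_{(j,g),t}(g^{-1}a,\xi)\,d\xi,\qquad w_s=\mathbb E\,\nu_{(a,\xi)}\{b:|a\wedge b|=s\}.$$
Then $w$ is a schedule. The function $\bar u^j_t$ depends only on $a_1,\dots,a_t$ and satisfies $0\le\bar u_t^j\le\lambda_t^j$. The expected revenue of the policy is $\sum_jp_j\,\mathbb E\sum_t\bar u^j_t$.

Let $m^j_s(a)$ be the average of $\hat y^j$ over the set $C_s(a)=\{c:|a\wedge c|=s\}$. We claim that
$$\sum_{t=1}^N\bar u_t^j(a)\le\sum_{s=0}^Nw_s\,m_s^j(a)\qquad\text{for every }a. \tag{5}$$
Indeed, the left-hand side is at most the mean of $\sum_b\nu_{(g^{-1}a,\xi)}(b)\,\hat y^j(gb)$ over uniform $g$ and $\xi$. The leaf $a'=g^{-1}a$ is uniform. Condition on $a'$, and fix $b$ with $|a'\wedge b|=s$. Then $gb$ is uniform on $C_s(a)$, because the stabilizer of $a$ acts transitively on that set. Averaging first over $g$ given $a'$, and then over $(a',\xi)$, proves (5).

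*Step 4: The constraint holds at every date.* Let $\kappa=B/(B-1)$. For $s<N$, the set $C_s(a)$ makes up a fraction $1/\kappa$ of the leaves that share the first $s$ coordinates of $a$. Also $C_N(a)=\{a\}$. Hence $m_s^j\le\kappa\,\mathbb E[y^j\mid\mathcal F_s]$ for every $s$. We claim that
$$\sum_{s=1}^t\bar u^j_s(a)\le\kappa\sum_{s=0}^tw_s\,\mathbb E[y^j\mid\mathcal F_s](a)\qquad\text{for all }t\text{ and }a. \tag{6}$$
For $t=N$ this follows from (5). For $t<N$, neither side depends on $a_{t+1}$, so we may take $a_{t+1}=0$. Every leaf in $C_s(a)$ with $s>t$ then has a zero coordinate, so $m^j_s(a)=0$ for $s>t$. Thus (6) again follows from (5).

By (6), $\bar u^j/\kappa$ is feasible in (2) for demand $\lambda^j$ and target $y^j$. Lemma 3.1(iii) and (3) now bound the revenue by
$$\kappa\sum_jp_jV(w;\lambda^j,y^j)\le\gamma+\varepsilon+o(1),$$
where the error term does not depend on the policy. Combine this with (4), let $B\to\infty$, and then let $\varepsilon\to0$. ∎

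The function $\gamma(\cdot,\mathcal C)$ is an infimum of continuous functions, so it attains its maximum. The two propositions give our main result.

**Theorem 3.1.** *For every demand family $\mathcal C$,*
$$\Gamma(\mathcal C)=\max_w\gamma(w,\mathcal C).$$
*The reservation scheme with a maximizing schedule attains this guarantee on every instance with sources in $\mathcal C$.*

The schedule depends only on the family. The network and the joint law enter the scheme only through the conditional expectations of $y^*$.

## 4. Gaussian demand

Let $\mathcal G_N$ be the family of demand processes that have the law of $\big((\lambda_t+\sigma_tZ_t)^+\big)_{t\le N}$, where:

(i) $(Z_1,\dots,Z_N)$ is a Gaussian vector with standard normal marginals and arbitrary correlations;

(ii) $\lambda_t\ge0$ and $\sigma_t\ge0$;

(iii) $t\mapsto\sigma_t^2$ extends to a nonnegative, nondecreasing, concave function on $[0,N]$.

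This is the discrete-time form of Assumption 2.1 in [8], imposed on each source separately.

Let $\varphi$ be the standard normal density and $Z$ a standard normal variable. Put $\mu=\mathbb EZ^+=1/\sqrt{2\pi}$. The constant in (1) is $\rho=\mathbb E\min\{Z^+,\mu\}/\mu$. Set
$$\alpha=\frac1{3/2-\rho},\qquad\beta=1-\alpha=\alpha\big(\tfrac12-\rho\big),$$
so that $\gamma^*=\alpha/2$. Numerically, $0.42145<\rho<0.42147$ and $\beta<0.07283$.

### 4.1. An upper bound

Two sources determine the constant. The first penalizes reserving before any demand is seen, and the second penalizes reserving afterward.

**Lemma 4.1.** *For $N\ge2$ and every schedule $w$,*
$$\gamma(w,\mathcal G_N)\le\min\Big\{1-(1-\rho)w_0,\ \frac{w_0}2+\frac1{N-1}\Big\}.$$

*Proof.* Let $Z$ be revealed in period 1. First take $\Lambda_t=Z^+/N$ and $Y=Z^+$. Then
$$S\le\min\{Z^+,\,w_0\mu+(1-w_0)Z^+\}=(1-w_0)Z^++w_0\min\{Z^+,\mu\},$$
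which gives the first bound.

Next choose $k\ge2$ with $w_k\le1/(N-1)$. Let $W$ be a standard normal function of $\omega_k$, and let $Z'=(Z+\delta W)/\sqrt{1+\delta^2}$ with $\delta>0$. Take $\Lambda_k=(Z')^+$ and $\Lambda_t=Z^+$ for $t\ne k$. Let $Y=\Lambda_k\mathbf 1\{Z<-1\}$.

If $Z\ge-1$, then $M_t=0$ for all $t\ge1$. If $Z<-1$, demand can occur only in period $k$. Since $M_t=M_1$ for $1\le t<k$, in either case
$$S\le w_0\,\mathbb EY\,\mathbf 1\{D>0\}+M_1\mathbf 1\{W>1/\delta\}+w_kY.$$
Hence $V/\mathbb EY\le w_0\,\mathbb P(D>0)+\Phi(-1/\delta)+w_k$. As $\delta\to0$, this tends to $w_0/2+w_k$. ∎

### 4.2. A schedule that attains the bound

We use the schedule
$$w_0=\alpha,\qquad w_t=\beta v_t,\qquad v_t=\frac{\sqrt t}{\sum_{s=1}^N\sqrt s}\quad(1\le t\le N). \tag{7}$$
Fluctuation over time has two effects. It wastes some of the reservations made along the way, and it makes total demand less variable, which helps the initial reservation. The next lemma compares the two effects for a pair of periods.

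For $m\in(0,\mu]$, define
$$h=\mathbb E\min\{Z^+,m\},\qquad\theta=\frac{1/2-h/m}{1/2-\rho},\qquad H(x,y)=\min\{3x,\,2m+y\}-2\min\{x,m\}.$$
The ratio $h/m$ decreases from $1/2$ to $\rho$ on $(0,\mu]$, so $0\le\theta\le1$. The function $H(x,\cdot)$ is concave and 1-Lipschitz. Also $H(x,y)\ge\min\{x,y\}\ge0$ for $x,y\ge0$. Let $q=0.8-3.6\beta$.

**Lemma 4.2.** *Let $Z,Z'$ be jointly Gaussian with standard normal marginals, and let $X=Z^+$ and $X'=(Z')^+$. Then*
$$q\Big(\mathbb E\min\Big\{\frac{X+X'}2,\,m\Big\}-h\Big)\ \ge\ \beta\theta\,\big(\mu-\mathbb EH(X,X')\big).$$

The proof is in Appendix A.

**Lemma 4.3.** *For the schedule (7), every $\Lambda\in\mathcal G_N$ and every target $Y$, we have $V(w;\Lambda,Y)\ge\frac\alpha2\,\mathbb EY$.*

*Proof.* Assume first that the drift is zero. We may suppose that $m=\mathbb EY>0$ and, by homogeneity, that $\sum_t\sigma_t=1$. Condition (iii) gives $\sigma_t\ge\sqrt{t/N}\,\sigma_N\ge\sqrt t/N^{3/2}$. Since $\sum_s\sqrt s\ge\frac23N^{3/2}$, it follows that $v_t\le\frac32\sigma_t$. Write $\Lambda_t=\sigma_tX_t$, and note that $m\le\mathbb ED=\mu$.

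Decompose
$$\sigma_t=3\beta v_t+\frac q2(v_t+\sigma_t)+e_t.$$
Here $e_t\ge\sigma_t(1-4.5\beta-1.25q)=0$ and $\sum_te_t=1-3\beta-q$. Split demand into three streams according to this decomposition. Divide the initial reservation $\alpha m$ among them as $2\beta m$, $qm$ and $(1-3\beta-q)m$. Give all later reservations to the first stream. By Lemma 3.1(ii), it suffices to add up feasible sales in the three streams.

*First stream.* In period $t$ it can sell $\beta v_t\min\{3X_t,2m+M_t\}$. Since $X_t$ is $\mathcal F_t$-measurable, conditional Jensen's inequality bounds the mean of this sale below by $\beta v_t\big(2h+\mathbb EH(X_t,Y)\big)$. Using in turn that $H$ is nonnegative, Lipschitz and concave in its second argument,
$$\mathbb EH(X_t,Y)\ge\theta\,\mathbb EH(X_t,Y)\ge\theta\big(\mathbb EH(X_t,D)-\mu+m\big)\ge\theta m-\theta\sum_s\sigma_s\big(\mu-\mathbb EH(X_t,X_s)\big).$$

*Second stream.* It can sell
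$$q\min\Big\{\sum_t\frac{v_t+\sigma_t}2X_t,\ m\Big\}\ \ge\ q\sum_{t,s}v_t\sigma_s\min\Big\{\frac{X_t+X_s}2,\ m\Big\}.$$

*Third stream.* It can sell $\sum_te_t\min\{X_t,m\}$, which has mean $(1-3\beta-q)h$.

Add the three expectations and apply Lemma 4.2 to each pair $(t,s)$, with weight $v_t\sigma_s$. This gives
$$V\ge\alpha h+\beta\theta m=\alpha m/2.$$

Now allow a drift. Write $\Lambda=\Lambda^0+\Lambda^1$, where $\Lambda_t^0=(\Lambda_t-\lambda_t)^+$ and $\Lambda_t^1=\min\{\Lambda_t,\lambda_t\}$. Split $Y=Y^0+Y^1$ in proportion to the totals $D^0$ and $D^1$. The process $\Lambda^0$ has the law of $(\sigma_tZ_t^+)_t$, so the first part applies to $(\Lambda^0,Y^0)$.

Let $\ell=\sum_t\lambda_t>0$. Then $D^1\le\ell$, $\mathbb EY^1\le\ell$ and $\mathbb ED^1\ge\ell/2$. Using only the initial reservation,
$$V(w;\Lambda^1,Y^1)\ge\mathbb E\min\{D^1,\alpha\,\mathbb EY^1\}\ge\alpha\,\mathbb EY^1\,\frac{\mathbb ED^1}\ell\ge\frac\alpha2\,\mathbb EY^1.$$
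Superadditivity completes the proof. ∎

**Theorem 4.1.** *For $N\ge2$,*
$$\gamma^*\le\Gamma(\mathcal G_N)\le\gamma^*+\frac1{N-1}.$$
*The reservation scheme with schedule (7) guarantees $\gamma^*$. The upper bound holds already for the subfamily with zero drift and variance constant in time.*

*Proof.* The lower bound follows from Lemma 4.3 and Proposition 3.1. For the upper bound, apply Theorem 3.1 and Lemma 4.1. If $w_0\ge\alpha$, the first bound of that lemma is at most $1-(1-\rho)\alpha=\alpha/2$. If $w_0\le\alpha$, the second is at most $\alpha/2+1/(N-1)$. Both test processes lie in the stated subfamily. ∎

## 5. Martingale demand: paced reoptimization

Let $\mathcal S_N$ be the family of demand processes with $\mathbb E[\Lambda_{t+1}\mid\mathcal F_t]\le\Lambda_t$ for $1\le t<N$. Let $\mathcal M_N$ be the subfamily in which equality holds. The conditioning here is on the whole past, including that of other sources. For these families, the optimal guarantee can be attained without knowing the law of demand.

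### 5.1. The paced reoptimization scheme

Take a schedule with $w_0=0$, and let $W_t=\sum_{s\ge t}w_s$. We use the convention $0/0=0$.

> **Paced Reoptimization Scheme**
>
> In each period $t=1,\dots,N$:
>
> 1. observe the demands $(\Lambda_{i,t})_i$ and the remaining inventory $x_{t-1}$;
> 2. allocate an optimal solution of $\mathrm{LP}\big((\Lambda_{i,t})_i,\ x_{t-1}w_t/W_t\big)$.

In effect, the scheme forecasts that current rates will last for $W_t/w_t$ periods. The uniform schedule has $W_t/w_t=N-t+1$, which is the heuristic of [8].

Their balancing argument carries over. Since $x_t\ge(1-w_t/W_t)x_{t-1}$, induction gives $x_{t-1}\ge W_tx_0$. The revenue in period $t$ is therefore at least
$$\mathrm{LP}\big((\Lambda_{i,t})_i,\ w_tx_0\big). \tag{8}$$

### 5.2. Performance analysis

Define
$$c(w)=\min_{1\le k\le N}\ \frac1k\sum_{s=1}^k\min\{1,(k-s+1)w_s\},\qquad c_N=\max_{w:\,w_0=0}c(w).$$
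The number $c_N$ is the value of a linear program. For example, $c_2=2/3$ and $c_3=3/5$.

The lower bound rests on one observation: whatever the clairvoyant expects to sell in a later period is also available in the current one.

**Lemma 5.1.** *If every source belongs to $\mathcal S_N$, paced reoptimization earns at least $c(w)J^{\rm UB}$ in expectation.*

*Proof.* Split the clairvoyant's solution over time by setting $y^t_e=y^*_e\Lambda_{i(e),t}/D_{i(e)}$. Then $\sum_ty^t=y^*$, and for $s\le t$,
$$\sum_{e:i(e)=i}\mathbb E[y_e^t\mid\mathcal F_s]\le\mathbb E[\Lambda_{i,t}\mid\mathcal F_s]\le\Lambda_{i,s}. \tag{9}$$

We claim that there are numbers $a_{s,t}$, for $1\le s\le t\le N$, with
$$0\le a_{s,t}\le w_s,\qquad\sum_{t\ge s}a_{s,t}\le1,\qquad\sum_{s\le t}a_{s,t}=c(w).$$
Consider the flow problem with capacity $1$ into each row $s$, capacity $w_s$ from row $s$ to each column $t\ge s$, and capacity $c(w)$ out of each column. Suppose a cut leaves $k$ columns on the sink side. At least $k-s+1$ of them have index $s$ or more. The capacity of the cut is therefore at least
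$$(N-k)c(w)+\sum_{s\le k}\min\{1,(k-s+1)w_s\}\ge Nc(w).$$
The claim follows from the max-flow min-cut theorem.

Let $z^s=\sum_{t\ge s}a_{s,t}\,\mathbb E[y^t\mid\mathcal F_s]$. By (9), $z^s$ respects period-$s$ demand. Also $Az^s\le w_sA\,\mathbb E[y^*\mid\mathcal F_s]\le w_sx_0$. By (8), expected revenue is at least $\sum_s\mathbb E\,p^\top z^s=c(w)J^{\rm UB}$. ∎

**Theorem 5.1.** *For every $N$, $\Gamma(\mathcal M_N)=\Gamma(\mathcal S_N)=c_N$. Paced reoptimization with a schedule maximizing $c(w)$ attains this guarantee. With the uniform schedule, its worst-case ratio on either family is exactly $1/N$.*

*Proof.* Lemma 5.1 gives the lower bound. For the upper bound, fix $b>1$ and let $\Lambda_1=1$. Let $\Lambda_{t+1}$ equal $b\Lambda_t$ with probability $1/b$, and $0$ otherwise. Take $Y=\sum_{t\le k}\Lambda_t$, so that $\mathbb EY=k$. Since $M_0=M_1$, we may move any weight $w_0$ to $w_1$.

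For $s\le k$ we have $M_s=\sum_{t<s}\Lambda_t+(k-s+1)\Lambda_s$, and for $s>k$ we have $M_s=Y$. Since $\Lambda_t\le b^{t-1}$, it follows that
$$R_s\le(k-s+1)^+w_s\,b^{s-1}+k\,b^{s-2}\qquad\text{for all }s.$$
Sales in period $s$ are at most $\min\{\Lambda_s,R_s\}$, and $\Lambda_s$ is nonzero with probability $b^{1-s}$. Thus
$$V(w;\Lambda,Y)\le\sum_{s\le k}\min\{1,(k-s+1)w_s\}+Nk/b.$$
Divide by $k$, let $b\to\infty$, and minimize over $k$. Theorem 3.1 gives $\Gamma(\mathcal M_N)\le c_N$.

The uniform schedule has $c(w)=1/N$. Conversely, give the martingale above one edge of unit price and unit consumption, and one unit of inventory. The clairvoyant earns $1$, while the uniform schedule earns at most $1/N+1/b$. ∎

### 5.3. The impact of the horizon and of volatility

A nearly optimal schedule spends equal amounts on blocks of geometrically growing length. Fix integers $m\ge2$ and $n\ge1$. Let $T_0=\{1,\dots,n\}$, and let $T_j=\{nm^{j-1}+1,\dots,nm^j\}$ for $j\ge1$. The *$(m,n)$-schedule* spreads weight $1/m$ evenly over each of $T_0,\dots,T_{m-1}$. Any weight that falls beyond period $N$ is moved to period $N$.

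The remaining results are proved in Appendix B.

**Lemma 5.2.** *Suppose every source belongs to $\mathcal S_N$ and $N\le nm^m$. Paced reoptimization with the $(m,n)$-schedule earns at least $(\eta/m)J^{\rm UB}$ in expectation. Here $\eta=1$ if $n=1$. Otherwise,*
$$\eta=\min_{i,\ s\le n}\mathbb E\min\{1,\Lambda_{i,s}/\mathbb E\Lambda_{i,1}\},$$
*where sources with no demand are omitted.*

**Corollary 5.1.** *If $m\ge2$ is an integer and $N\le m^m$, then $c_N\ge1/m$. As $N\to\infty$, $c_N=(1+o(1))\ln\ln N/\ln N$.*

For example, the experiments in [8] use $N=24$ and $N=100$. At these values, pacing raises the martingale guarantee from $1/24$ to at least $1/3$, and from $1/100$ to at least $1/4$.

When volatility is bounded, it takes the place of $N$. Let $\mathcal L_{N,\tau}$ be the family of processes $\Lambda_t=\lambda\exp(\zeta_1+\dots+\zeta_t)$ with $\lambda>0$. Here $\zeta_t$ is $\mathcal F_t$-measurable, independent of $\mathcal F_{t-1}$, and normal with mean $-\tau/(2N)$ and variance $\tau/N$. These are sampled driftless geometric Brownian motions with total log-variance $\tau$.

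**Theorem 5.2.** *As $\tau\to\infty$, uniformly over $N\ge\tau$,*
$$\Gamma(\mathcal L_{N,\tau})=(1+o(1))\,\frac{\ln\ln\tau}{\ln\tau}.$$
*This ratio is attained asymptotically by paced reoptimization, with a schedule that depends only on $N$ and $\tau$. With the uniform schedule, the worst-case ratio on this family is $O(\ln\tau/\tau)$.*

## 6. Conclusion

When dependence among sources is unrestricted, the best network-independent guarantee is the value of a single-source problem, and a fixed reservation schedule attains it. For martingale demand, suitably paced reoptimization attains it without a demand model. Three questions remain open.

(i) *Jointly Gaussian sources.* The guarantee $\gamma^*$ applies to them, but the network of §3.3 does not preserve joint normality. Their optimal constant may be larger.

(ii) *Information.* We do not know whether $\gamma^*$ can be attained by a policy that knows only the drifts.

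(iii) *Small networks.* The networks of §3.3 are very large. It would be useful to know how quickly the worst case is approached as the number of resources grows.

## Appendix A. Proof for §4.2

*Proof of Lemma 4.2.* Let $r$ be the correlation of $Z$ and $Z'$. Put $d=\sqrt{(1-r)/2}$ and $c=\sqrt{1-d^2}$. Then $Z+Z'$ and $Z-Z'$ are independent, with standard deviations $2c$ and $2d$. Write
$$L(d)=\mu-\mathbb EH(X,X'),\qquad\Delta(d)=\mathbb E\min\{(X+X')/2,\,m\}-h.$$
We must show that $q\Delta(d)\ge\beta\theta L(d)$.

*The loss.* We first prove
$$L(d)\le\mu\min\{d,3d^2\}. \tag{A1}$$
Since $H(x,y)\ge\min\{x,y\}$, we have $L\le\mathbb E(X-X')^+=\frac12\mathbb E|X-X'|$. Now $|Z-Z'|=|Z^+-Z'^+|+|Z^--Z'^-|$, and the two terms on the right have the same mean. Hence $L\le\frac14\mathbb E|Z-Z'|=\mu d$.

Next, $H(x,y)=x-(3x-y-2m)^++2(x-m)^+$. Also $(3X-X'-2m)^+\le(3Z-Z'-2m)^+$, because the left side vanishes unless $X=Z$, and $X'\ge Z'$. Therefore
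$$L\le\mathbb E(3Z-Z'-2m)^+-\mathbb E(2Z-2m)^+.$$
The standard deviation of $3Z-Z'$ is $\sqrt{4+12d^2}\le2+3d^2$. The derivative of $s\mapsto\mathbb E(sZ-2m)^+$ is $\varphi(2m/s)\le\mu$. So $L\le3\mu d^2$, which proves (A1).

*The gain.* Let $\psi=2\Phi-1$, and let $\varphi_r$ be the density of $(Z,Z')$ for $|r|<1$. We use Plackett's identity $\partial_r\varphi_r=\partial_z\partial_{z'}\varphi_r$ [14]. The $z$-derivative of $\min\{(z^++z'^+)/2,m\}$ is $\frac12\mathbf 1\{0<z<2m,\ z'<2m-z\}$. Integrating by parts in $z$ and then integrating in $z'$ gives
$$\frac{\partial\Delta}{\partial r}=-\frac12\int_0^{2m}\varphi_r(z,2m-z)\,dz=-\frac12\cdot\frac{\varphi(m/c)}{2c}\cdot\psi(m/d).$$
Since $r=1-2d^2$,
$$\Delta'(d)=d\,\psi(m/d)\,\frac{\varphi(m/c)}c\ \ge0.$$
Moreover, $\Delta$ is continuous on $[0,1]$ and $\Delta(0)=0$.

The function $c\mapsto\varphi(m/c)/c$ decreases for $c\ge m$. If $d\le0.9$, then $c>0.43>m$, so
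$$\varphi(m/c)/c\ge\varphi(m)\ge\mu e^{-1/(4\pi)}>0.9235\,\mu.$$
Further,
$$\frac12-\frac hm=\frac1m\int_0^m\Big(\Phi(u)-\frac12\Big)du\le\frac{\mu m}2,$$
which gives $m\ge(1-2\rho)\theta/\mu\ge0.39\,\theta$. Concavity of $\psi$ on $[0,\infty)$ then gives $\psi(m/d)\ge\theta\,\psi(0.39/d)$. Consequently,
$$\Delta(d)\ge0.9235\,\mu\theta\,I(\min\{d,0.9\}),\qquad I(d)=\int_0^df(u)\,du,\qquad f(u)=u\,\psi(0.39/u). \tag{A2}$$

*The comparison.* Since $\psi$ is increasing and concave on $[0,\infty)$ with $\psi(0)=0$, the function $f$ is concave and nondecreasing, and $f(u)/u$ is nonincreasing. We have $\psi(2.34)>0.98$, $\psi(1.56)>0.88$ and $\psi(1.17)>0.75$. The trapezoid rule with nodes $0,\frac16,\frac14,\frac13$ therefore gives
$$I(1/3)\ge\frac{f(1/6)}8+\frac{f(1/4)}{12}+\frac{f(1/3)}{24}\ge\frac{0.98}{48}+\frac{0.88}{48}+\frac{0.75}{72}>0.049.$$

For $d\le1/3$, the ratio $I(d)/d^2$ is nonincreasing, so $I(d)\ge0.147\cdot3d^2$. For $1/3\le d\le1$, we use $f\ge1/4$ on $[1/3,1]$ to get
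$$I(\min\{d,0.9\})\ge0.049+\tfrac14\big(\min\{d,0.9\}-\tfrac13\big)\ge0.147\,d.$$
With (A2), these bounds give
$$\Delta(d)\ge0.9235\cdot0.147\cdot\mu\theta\min\{d,3d^2\}.$$
Finally, $q/\beta=0.8/\beta-3.6>7.38$, and $7.38\cdot0.9235\cdot0.147>1$. The lemma now follows from (A1). ∎

## Appendix B. Proofs for §5.3

*Proof of Lemma 5.2.* Let $U_0=T_0\cup T_1$, and let $U_j=T_{j+1}$ for $1\le j<m$. These sets partition $\{1,\dots,nm^m\}$, and $|U_j|=m|T_j|$. Define $y^t$ as in Lemma 5.1, with $y^t=0$ for $t>N$. For $s\in T_j$ with $s\le N$ and $j<m$, let
$$z^s=\frac1{|U_j|}\sum_{t\in U_j}\mathbb E[y^t\mid\mathcal F_s].$$
Then $Az^s\le x_0/|U_j|\le w_sx_0$.

Suppose that $j\ge1$ or $n=1$. Every $t\in U_j$ then satisfies $t\ge s$, so $z^s$ respects demand by (9). By (8), block $T_j$ earns at least $\frac1m\sum_{t\in U_j}\mathbb E\,p^\top y^t$. This remains true if $T_j$ extends beyond $N$, because the sum is then zero.

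For $j=0$ and $n>1$, let $z=|U_0|^{-1}\sum_{t\in U_0}\mathbb Ey^t$. Its flow out of source $i$ is at most $\mathbb E\Lambda_{i,1}$. In period $s\le n$, the flow
$$z_e\min\{1,\ \Lambda_{i(e),s}/\mathbb E\Lambda_{i(e),1}\}$$
is feasible in (8). So $T_0$ earns at least $\frac\eta m\sum_{t\in U_0}\mathbb E\,p^\top y^t$. Summing over blocks proves the lemma. ∎

*Proof of Corollary 5.1.* Lemma 5.2 with $n=1$, together with Theorem 5.1, gives $c_N\ge1/m$. The least $m$ with $m^m\ge N$ is $(1+o(1))\ln N/\ln\ln N$.

For the upper bound, let $r=\lceil\ln N\rceil$ and $m=1+\lfloor\ln N/\ln r\rfloor$. Put $k_j=r^j$ for $0\le j<m$, and $k_{-1}=0$. Taking $k=k_j$ in the definition of $c(w)$ gives
$$c(w)\le\frac1r+\sum_{k_{j-1}<s\le k_j}w_s.$$
Averaging over $j$ yields $c_N\le1/r+1/m=(1+o(1))\ln\ln N/\ln N$. ∎

*Proof of Theorem 5.2.* *Lower bound.* Take $n=\max\{1,\lfloor N/(\tau\ln\tau)\rfloor\}$, so that $N/n\le2\tau\ln\tau$. Take the least $m$ with $m^m\ge2\tau\ln\tau$. Then $m=(1+o(1))\ln\tau/\ln\ln\tau$. If $n>1$, the log-variance of $\Lambda_{i,s}$ is at most $1/\ln\tau$ for $s\le n$, so $\eta\to1$ uniformly. Lemma 5.2 gives the claimed guarantee.

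*A decay estimate.* For the rest of the proof take $\lambda=1$. Let $\ell=\lceil12N\ln\tau/\tau\rceil$ and $D_{>s}=\sum_{t>s}\Lambda_t$. Suppose that $Q\ge0$ is $\mathcal F_s$-measurable with $\mathbb EQ\le k$, where $k\ge N/\tau$. We claim that
$$\mathbb E\min\{D_{>s+\ell},\,Q\}\le k/\tau. \tag{B1}$$
This is trivial if $s+\ell\ge N$. Otherwise, conditional Jensen's inequality, the identity $\mathbb Ee^{\zeta_t/2}=e^{-\tau/(8N)}$ and the Cauchy–Schwarz inequality give
$$\mathbb E\sqrt{D_{>s+\ell}\,Q}\le\mathbb E\sqrt{N\Lambda_{s+\ell}\,Q}=e^{-\tau\ell/(8N)}\,\mathbb E\sqrt{N\Lambda_sQ}\le\tau^{-3/2}\sqrt{Nk}\le k/\tau.$$
Since $\min\{x,y\}\le\sqrt{xy}$, this proves (B1).

*Upper bound.* Fix any schedule. Take integers $0\le k'<k$ with $\ell\le k\le N-\ell$, and let $Y=\sum_{t\le k}\Lambda_t$. Dividing the horizon at $k'+\ell$ and $k+\ell$ gives
$$S\le\sum_{t\le k'+\ell}\Lambda_t+\min\{D_{>k'+\ell},\,R_{k'}\}+(R_{k+\ell}-R_{k'})+\min\{D_{>k+\ell},\,R_N\}.$$
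The variable $R_N$ is $\mathcal F_k$-measurable, because $M_s=Y$ for $s\ge k$. Both $R_{k'}$ and $R_N$ have mean at most $k$. Applying (B1) twice,
$$\frac{V(w;\Lambda,Y)}{\mathbb EY}\le\frac{k'+\ell}k+\sum_{k'<s\le k+\ell}w_s+\frac2\tau.$$

Let $r=\lceil\ln\tau\rceil$, and let $m$ now be the largest integer with $\ell(r^m+1)\le N$. Since $N\ge\tau$, we have $N/\ell=(1+o(1))\tau/(12\ln\tau)$. So again $m=(1+o(1))\ln\tau/\ln\ln\tau$.

For $j=1,\dots,m$, take $k=\ell r^j$ and $k'=\ell r^{j-1}+\ell$. The intervals $(k',k+\ell]$ are disjoint, so one of them has weight at most $1/m$. For that $j$, the ratio is at most $3/r+1/m+2/\tau=(1+o(1))/m$. Theorem 3.1 gives the upper bound.

*The uniform schedule.* Take one source, one edge of unit price and unit consumption, and $x_0=N/\tau\ge1$. The scheme sells at most $x_0/(N-t+1)$ in period $t$. By (B1) with $s=0$ and $Q=x_0$, its expected revenue is at most
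$$\frac{\ell x_0}{N-\ell}+\frac{x_0}\tau=O\Big(x_0\frac{\ln\tau}\tau\Big).$$
For $t\le x_0$, the log-variance of $\Lambda_t$ is at most $1$, so $\mathbb E\min\{\Lambda_t,1\}\ge2\Phi(-1/2)$. The clairvoyant therefore earns at least $2\lfloor x_0\rfloor\Phi(-1/2)\ge x_0\Phi(-1/2)$. ∎
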